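# Adjusted hazard ratios from separately published Kaplan–Meier curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival data reconstructed from Kaplan–Meier curves are usually regarded as individual records without covariates. We show that a multivariable Cox model can be fitted even when a study plots survival by each of $d$ binary factors separately, and we determine the information lost. We assume that the plots describe the same patients, that they yield exact event and censoring counts in $m$ common time cells, and that standard smoothness and positivity conditions hold. Censoring may depend on the factors. Up to constants, a study of $n$ patients is then worth
$$n\min(1,m/n)^{\lfloor d/2\rfloor}$$
complete records in a meta-analysis with common coefficients. The minimax lower bound holds for all study sizes and grids. An explicit estimator attains it when each study is worth at least one record and its grid is fine enough for its size and for the number of studies. For one study and $d\ge4$, the rate is exact for all $n$ and $m$. The unrestricted joint distribution, whose minimax rate we also find, has exponent $d-1$. The exponent is smaller for the Cox coefficients because $q$-way margins determine them throughout the model exactly when $q>d/2$. Finally, if $m/n\to\infty$, the separate plots of a study reproduce its partial likelihood estimator to first order.

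## 1 Introduction

Whether a treatment or a biomarker affects survival is usually judged after adjustment for other prognostic factors. With individual patient data (IPD), the adjustment is made by multivariable Cox regression (Cox, 1972). Most systematic reviews, however, have only aggregate data (AD).

Reconstruction from published Kaplan–Meier (KM) curves has narrowed the gap between the two (Guyot et al., 2012). Fu et al. (2022) built on it a meta-analysis of reconstructed survival data (MARS), and studied its consistency and its efficiency relative to IPD. Their comparison treats reconstructed data as IPD without patient-level covariates. It thus leaves out covariate adjustment, which is a principal reason for seeking IPD.

We consider a study that publishes one KM plot for each of several factors, all from the same cohort. Three difficulties stand between these plots and an adjusted analysis. First, the population curves do not determine the adjusted hazard ratios (HRs). Second, time is recorded at finite resolution, so tied patients cannot be matched from one plot to the next. Third, the composition of the risk set changes in an unknown way, so different times are not replicates of one another.

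Existing reconstruction methods address neighboring problems. J. Zhao et al. (2022) match follow-up times to recover an unreported complementary subgroup. Lang et al. (2025) extract event and censoring times from vector graphics and generate subgroup labels compatible with reported summaries. Z. Zhao et al. (2025) generate covariates from subgroup summaries, but with several factors they need a summary for every cross-classified stratum.

The closest theory concerns repeated marginal counts, whose joint fluctuations carry information about the unreported table (Vardi, 1996; Shang et al., 2025). For independent batches from one common law, Liu and Chen (2026) proved that the one-way tables of a batch of size $\nu$ carry information of order $\nu^{2-k}$ about a $k$-way interaction. If $m$ time cells are regarded as batches of $n/m$ patients, their result suggests that rebuilding the full table of $d$ factors has relative efficiency $(m/n)^{d-1}$.

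Our main contribution is to show that the adjusted HRs have minimax relative efficiency of order $(m/n)^{\lfloor d/2\rfloor}$ for $m\le n$. This holds for exact counts, under the regularity and grid conditions of Sections 3 and 4. The upper bound rests on a new estimating equation for the Cox model. It has a unique root, and each of its terms involves only about half of the factors of any patient. The lower bound rests on pairs of Cox models that have different coefficients and the same $\lfloor d/2\rfloor$-way margins. We also find the minimax rate for the unrestricted joint distribution, where the lack of replicates produces a term that is absent for identically distributed batches.

Section 2 gives a motivating example. Section 3 presents the model and the estimators, and Section 4 their properties. Section 5 treats time-varying effects, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

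## 2 Case study: residual disease and cytogenetic risk

Fu et al. (2022) studied minimal residual disease (MRD) in leukemia. MRD status is not randomized, so its association with survival may reflect cytogenetic risk. Consider two hypothetical populations, with $X_1$ indicating MRD and $X_2$ adverse cytogenetics. In both, the follow-up time is uniform on $(0,1]$ and independent of $X$.

| | $\Pr(X=x)$ for $x=00,10,01,11$ | $\Pr(\text{event}\mid\text{follow-up time},X=x)$ | Adjusted HR for MRD |
|---|---|---|---|
| A | $1/4,\ 1/4,\ 1/4,\ 1/4$ | $2^{x_1}4^{x_2}/15$ | 2 |
| B | $7/18,\ 2/18,\ 2/18,\ 7/18$ | $4^{x_2}/10$ | 1 |

The event hazard is the third column divided by $1-t$, so both are Cox models. In both, each factor has prevalence $1/2$. The event probabilities are $1/6$ and $1/3$ by MRD status, and $1/10$ and $2/5$ by cytogenetic risk. The one-factor population curves therefore coincide.

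The sample curves behave differently. A patient with $X=11$ moves two plots at the same time, and such patients are more common in B. Our estimators use these simultaneous fluctuations without matching any individual patient.

## 3 Model for adjusted AD meta-analysis

### 3.1 Reconstructed survival data

A study has $n\ge2$ independent and identically distributed records $(Y_i,\Delta_i,X_i)$. Here $Y_i\in(0,1]$ is the follow-up time, $\Delta_i$ is the event indicator, and $X_i\in\{0,1\}^d$ with $d\ge2$. Let $f_\delta(t,x)$ be their joint density and let $R(t,x)=\Pr(Y>t,X=x)$. Write $[d]=\{1,\dots,d\}$ and $x_S=\prod_{r\in S}x_r$, and put $X_{i0}=1$.

Time is resolved into cells $I_j=((j-1)/m,j/m]$. The reconstructed data are the counts
$$
N_{rj\delta}=\sum_{i=1}^nX_{ir}\,1\{Y_i\in I_j,\ \Delta_i=\delta\},\qquad 0\le r\le d,\quad 1\le j\le m,\quad\delta\in\{0,1\}. \tag{1}
$$
They form one life table for each level of each factor, with no cross-classification.

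Fix an integer $s\ge1$ and constants $L\ge1$, $M>0$, $\tau\in(0,1)$ and $0<\kappa<\min\{2^{-d}(1-\tau),\tau e^{-dM}/2\}$. The regularity conditions are as follows.

**(a)** Each $f_\delta(\cdot,x)$ is bounded by $L$ and has a weak $s$th derivative of $L^2$ norm at most $L$.

**(b)** For some $\beta\in\Theta=[-M,M]^d$ and some baseline hazard $h\ge0$,
$$f_1(t,x)=h(t)e^{\beta^\top x}R(t,x),\qquad t\le\tau.$$

**(c)** $R(\tau,x)\ge\kappa$ for every $x$, and $\int_0^\tau h\ge\kappa$.

Condition (b) is the observable form of the Cox model on $(0,\tau]$, with censoring independent of survival given $X$. We call $f$ *$c_0$-interior* if $f\ge c_0>0$ and the bounds in (a) and (c) hold with margin $c_0$.

A meta-analysis has $K$ independent studies, with sizes $n_l$, grids $m_l$ and a common $\beta$. The baseline hazard, the covariate distribution and the censoring distribution may all vary by study. For a given study, put
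$$
\mu=n/m,\qquad \lambda=\max(1,\mu),\qquad \rho=n/m^{2s+1},\qquad p=\lfloor d/2\rfloor .
$$
Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,s,L,M,\tau,\kappa$.

### 3.2 Combining separate plots

Fix an order $2\le k\le d$. Group the cells, from the left, into blocks $B$ of $k^s$ consecutive cells, and discard the remainder. Number the cells of a block $j=0,\dots,k^s-1$. On cell $j$, set
$$\zeta(t)=\exp\{2\pi\sqrt{-1}\,\mathrm{dig}(j)/k\},$$
where $\mathrm{dig}(j)$ is the sum of the base-$k$ digits of $j$. For $S\subset[d]$ with $|S|\le k$, define
$$
D_{rB\delta}=\sum_i\zeta(Y_i)X_{ir}1\{Y_i\in B,\Delta_i=\delta\},\qquad
T_{B\delta}(S)=D_{0B\delta}^{\,k-|S|}\prod_{r\in S}D_{rB\delta}. \tag{2}
$$
These are functions of (1). For $k=2$ and $s=1$, each $D$ is the difference of two adjacent counts.

Since $\zeta^k=1$, the terms of (2) that use the same patient $k$ times add up to the unreported number of patients in $B$ with $\Delta=\delta$ and $X_S=1$. The other terms nearly cancel in expectation. The construction combines the root-of-unity formula for cumulants of Good (1975) with Prouhet's digit-sum sequence (see Lehmer, 1947).

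We estimate $F_S(t,\delta)=\Pr(Y\le t,\Delta=\delta,X_S=1)$ by
$$
\hat F_S(t,\delta)=n^{-1}\,\mathrm{Re}\sum_{B\subset(0,t]}T_{B\delta}(S),
$$
truncated to $[0,1]$. We also need, for two independent patients,
$$G(S,S')=E\big[\Delta_1 1\{Y_1\le\tau,\ Y_1<Y_2\}(X_1)_S(X_2)_{S'}\big].$$
Writing $B'>B$ when $B'$ is a later block, we estimate it by
$$
\hat G(S,S')=\frac1{n(n-1)}\,\mathrm{Re}\sum_{B\subset(0,\tau]}\ \sum_{B'>B}\ \sum_{\delta=0}^1T_{B1}(S)\,T_{B'\delta}(S').
$$

### 3.3 Adjusted hazard ratios

Let $x$ be the factors of a patient who has an event, and let $z$ be those of a patient still at risk. For $b\in\Theta$ and $r\in[d]$, define
$$
\Psi_r(b;x,z)=(x_r-z_r)\,e^{b^\top z}\sum_{\substack{A\subset[d]\setminus\{r\}\\|A|=p}}\ \prod_{q\in A}e^{b_q(1-x_q-z_q)} . \tag{3}
$$
For a single factor, this kernel gives the Gehan-weighted HR estimator (see Gill and Schumacher, 1987). Dividing an event by its relative risk is familiar from multiplicative moment models (Mullahy, 1997). In (3), the relative risk is split between the two patients, and the splits are summed symmetrically.

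The term indexed by $A$ depends on $x$ only through the coordinates in $A\cup\{r\}$. It depends on $z$ only through the $d-p\le p+1$ coordinates outside $A$. Hence
$$\Psi(b;x,z)=\sum_{|S|,|S'|\le p+1}\psi_{SS'}(b)\,x_Sz_{S'}$$
for known continuous coefficients $\psi_{SS'}(b)\in\mathbb R^d$.

Compute $\hat G_l$ in study $l$ with $k=p+1$, and put
$$
w_l=n_l\min(1,m_l/n_l)^{p},\qquad W=\sum_{l=1}^Kw_l,\qquad
\hat U(b)=\sum_l\frac{w_l}W\sum_{S,S'}\psi_{SS'}(b)\,\hat G_l(S,S').
$$
The estimator $\hat\beta$ is any measurable minimizer of $|\hat U(b)|$ over $\Theta$.

## 4 Asymptotic properties

### 4.1 Identifiability and consistency

The *$q$-way margins* of $f$ are the functions $t\mapsto\sum_xx_Sf_\delta(t,x)$ with $|S|\le q$. They describe events and censoring in all subgroups defined by at most $q$ factors.

**Theorem 1.** *The $q$-way margins determine $\beta$ throughout the model (a)–(c) if and only if $q>d/2$.*

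The next result says how well these margins can be learned from one-way plots.

**Theorem 2.** *Consider one study. Fix $t\in(0,1]$, $\delta\in\{0,1\}$ and a set $S$ with $|S|=k\ge2$. For all $n\ge2$ and $m\ge1$,*
$$
\inf_{\tilde F}\ \sup_{f\text{ satisfying (a)}}E\{\tilde F-F_S(t,\delta)\}^2\ \asymp\ \min\Big\{1,\ \frac{\lambda^{k-1}}n+\frac{n^2}{m^{4s+2}}\Big\}.
$$
*The infimum is over all estimators based on (1), and the constants may also depend on $t$. The estimator $\hat F_S$ attains this rate.*

As $n\to\infty$, two factors can thus be cross-classified with uniformly vanishing error exactly when $m/n^{1/(2s+1)}\to\infty$. For $k\ge3$ factors, the condition is $m/n^{(k-2)/(k-1)}\to\infty$. Both allow the number of patients per cell to diverge. The first term of the rate is the counterpart of the rate of Liu and Chen (2026). The second is the cost of the unknown change over time, and resembles the cost of an unknown mean in variance estimation (Wang et al., 2008).

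### 4.2 Relative efficiency

With IPD, the squared error for $\beta$ is of order $1/\sum_ln_l$. Our main theorem replaces $n_l$ by $w_l$.

**Theorem 3.** *Suppose that $K$ studies satisfy (a)–(c) with a common $\beta$, and that only the counts (1) are observed.*

1. *If every study satisfies*
$$
w_l\ge1,\qquad K\le m_l,\qquad Kn_l^2\le m_l^{4s+1}, \tag{4}
$$
*then $E|\hat\beta-\beta|^2\le C/W$.*

2. *For all $K,n_l,m_l$, every coordinate $r$ and every estimator $\check\beta_r$,*
$$\sup E(\check\beta_r-\beta_r)^2\ge c\min(1,1/W),$$
*where the supremum is over the model.*

3. *Let $d$ be odd. Fix a point $\beta^\circ$ in the interior of $\Theta$ with no zero coordinate, and any $K$ densities that are $c_0$-interior and have coefficient $\beta^\circ$. Part 2 remains true if the supremum is restricted to coefficients and densities within $C\min(1,W^{-1/2})$ of these in supremum norm. The constants then also depend on $\beta^\circ$ and $c_0$.*

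Under (4), the minimax risk is therefore of order $1/W$, uniformly in the number of studies. Every two additional factors cost one power of $\min(1,m/n)$. For odd $d$, part 3 shows that this loss occurs at every interior model with nonzero coefficients. For even $d$, our lower bound uses a model with equal coefficients, and we make no local claim elsewhere.

When $d\ge4$, the condition $w_l\ge1$ implies $n_l\le m_l^2$, so the third condition in (4) follows from the other two. Since $\Theta$ is bounded, we obtain the following.

**Corollary 1.** *For one study under (a)–(c) and $d\ge4$, the minimax squared error for $\beta$ is of order $\min(1,\lambda^p/n)$ for all $n\ge2$ and $m\ge1$. As $n\to\infty$, uniformly consistent estimation is possible if and only if*
$$m/n^{1-1/p}\to\infty .$$
*For $d=2,3$, the order is $1/\min(n,m)$ whenever $m\ge n^{2/(4s+1)}$.*

With five factors, for example, the adjusted HRs require $m\gg n^{1/2}$, whereas the unrestricted joint distribution requires $m\gg n^{3/4}$. On a sufficiently fine grid, nothing is lost to first order.

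**Theorem 4.** *Consider one study with a fixed density satisfying (a)–(c), and let $\beta$ be in the interior of $\Theta$. Let $\hat\beta_{\rm IPD}$ be the partial likelihood estimator on $(0,\tau]$ from the complete, unrounded records. There is an estimator $\tilde\beta$ based on (1) such that, as $n\to\infty$ with $m\ge n$,*
$$\tilde\beta-\hat\beta_{\rm IPD}=O_P(m^{-1/2}+n^{-1}).$$
*In particular, $\sqrt n(\tilde\beta-\hat\beta_{\rm IPD})\to0$ in probability if $m/n\to\infty$.*

## 5 Application to time-varying effects

MARS relaxes proportional hazards by letting the log HR be constant on prespecified segments. The same can be done for adjusted effects. Fix knots $0=t_0<\dots<t_J=\tau$.

**Corollary 2.** *Suppose that, in each study, (a) holds separately on each segment and on $(\tau,1]$. Suppose that (b) holds on segment $j$ with a coefficient $\beta^{(j)}$ common to the studies. Suppose also that $R(\tau,x)\ge\kappa$ for all $x$, and that $h$ has integral at least $\kappa$ over each segment. Under (4), every $\beta^{(j)}$ can be estimated with mean squared error at most $C/W$, where $C$ may also depend on $J$.*

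The estimator is that of Section 3.3, after removing the blocks that straddle a knot and restricting the event blocks to segment $j$.

## 6 Discussion

Separate KM plots of one cohort contain information about adjusted effects that their population limits do not contain. It is carried by the joint fluctuations of the curves, so smoothing each curve before synthesis can discard it. Theorem 3 measures this information in patients.

The observation model is an idealization. It requires the same patients and data cut-off in all plots, a common grid, and exact counts over the whole follow-up. These are most plausible for life tables and for vector graphics with censoring marks. Without such marks, censoring within a risk-table interval is generally not determined (Tai et al., 2026). Condition (a) also excludes a mass of patients censored at one follow-up time.

The lower bounds use the freedom of censoring to depend on the factors, and smaller models may permit faster rates. Our constants depend on $d$ and have not been optimized. We have not studied finite-sample performance by simulation. Standard errors for $\hat\beta$, digitization error, random study effects and factors with more than two levels remain to be treated.

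## SUPPLEMENTARY MATERIAL

### Appendix A. The estimating equation

For one study, let $U(b)=\sum_{S,S'}\psi_{SS'}(b)G(S,S')$. Since
$$
G(S,S')=\int_0^\tau\Big\{\sum_xx_Sf_1(t,x)\Big\}\Big\{\sum_zz_{S'}R(t,z)\Big\}dt,
$$
the function $U$ depends only on the $(p+1)$-way margins.

**Lemma 1.** *Under (b) and (c), $U(\beta)=0$ and $(\beta-b)^\top U(b)\ge c|\beta-b|^2$ for all $b\in\Theta$.*

*Proof.* Fix $x\ne z$ and put $\theta_q=e^{b_q(1-x_q-z_q)}$. If $x_r\ne z_r$, then $\theta_r=1$. The sum in (3) is then the $p$th elementary symmetric polynomial of the list $\theta_1,\dots,\theta_d$ with one entry equal to 1 removed. Its value $\omega(x,z)$ is therefore the same for every such $r$. It is symmetric in $x,z$ and at least $e^{-pM}$. Thus
$$\Psi(b;x,z)=(x-z)\,e^{b^\top z}\omega(x,z).$$
Using (b) and symmetrizing in $x,z$ gives
$$
U(b)=\frac12\int_0^\tau h(t)\sum_{x\ne z}R(t,x)R(t,z)\,\omega(x,z)\big(e^{\beta^\top x+b^\top z}-e^{\beta^\top z+b^\top x}\big)(x-z)\,dt .
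$$
This vanishes at $b=\beta$. The two exponents are at least $-2dM$, and their difference is $(\beta-b)^\top(x-z)$. By the mean value theorem and (c),
$$
(\beta-b)^\top U(b)\ge\tfrac12\kappa^3e^{-(p+2d)M}\sum_{x\ne z}\{(\beta-b)^\top(x-z)\}^2\ge c|\beta-b|^2.\qquad\square
$$

### Appendix B. Upper bounds

Put $v=\lambda^{k-1}/n$ and $\bar\rho=\rho+(v/m)^{1/2}$. Since $k\ge2$, we have $v\ge1/m$ and $\bar\rho\ge1/m$. Let $F_S^{\rm IPD}$ be the empirical version of $F_S$.

**Lemma 2.** *Assume (a), $v\le1$ and $\rho\le1$. For $|S|,|S'|\le k$ and all $t,\delta$,*
$$E\{\hat F_S(t,\delta)-F_S^{\rm IPD}(t,\delta)\}^2\le C(\lambda^{k-2}/m+\rho^2), \tag{5}$$
$$|E\hat G(S,S')-G(S,S')|\le C\bar\rho,\qquad \operatorname{Var}\hat G(S,S')\le Cv. \tag{6}$$

*Proof.* **Step 1: cancellation.** For $1\le a<k$, let $\omega=e^{2\pi\sqrt{-1}a/k}$. Then
$$
\sum_{j=0}^{k^s-1}\omega^{\mathrm{dig}(j)}y^j=\prod_{u=0}^{s-1}\sum_{i=0}^{k-1}(\omega y^{k^u})^i .
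$$
Each of the $s$ factors vanishes at $y=1$. Hence the weights $\omega^{\mathrm{dig}(j)}$ annihilate all polynomials in $j$ of degree less than $s$. It follows that $\zeta^a$ is orthogonal on $B$ to all polynomials in $t$ of degree less than $s$. Subtracting a Taylor polynomial gives
$$
\Big|\int_B\zeta^ag\Big|\le|B|^{s+1/2}\|g^{(s)}\|_{L^2(B)}. \tag{7}
$$

**Step 2: expansion.** List the $k$ factors of (2) by their indices $r_1,\dots,r_k\in\{0,\dots,d\}$. For $P\subset[k]$, define the function of one record
$$\phi_{BP}=1\{Y\in B,\Delta=\delta\}\,\zeta(Y)^{|P|}\prod_{u\in P}X_{r_u}.$$
Expand the product (2) and group its terms according to which patient indices coincide. This gives
$$
T_{B\delta}(S)=\sum_\pi\ \sum_{(i_P)\ \text{distinct}}\ \prod_{P\in\pi}\phi_{BP}(Y_{i_P},\Delta_{i_P},X_{i_P}),
$$
where $\pi$ runs over the partitions of $[k]$.

We have $nE|\phi_{BP}|^2\le C\mu$. By (7), there are numbers $a_B$ such that
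$$n|E\phi_{BP}|\le a_B\quad\text{for }0<|P|<k,\qquad\sum_Ba_B^2\le Cn\rho .$$
If $k\ge3$, then $v\le1$ gives $\mu^2\le n$, that is, $n\le m^2$. In that case
$$n\rho\le n^2/m^3\le\mu . \tag{8}$$

For a partition $\pi$ with $q$ parts and a nonempty $Q\subset\pi$, put
$$
\mathcal E(\pi)=\sum_B\prod_{P\in\pi}n|E\phi_{BP}|,\qquad
\mathcal V(\pi,Q)=\sum_B\prod_{P\in Q}nE|\phi_{BP}|^2\prod_{P\in\pi\setminus Q}(n|E\phi_{BP}|)^2 .
$$
We claim that
$$
\mathcal E(\pi)\le n\ \ (q=1),\qquad \mathcal E(\pi)\le Cn\bar\rho\ \ (q\ge2),\qquad \mathcal V(\pi,Q)\le Cn\mu^{q-1}. \tag{9}
$$
The first bound is immediate. For $q=2$, $\mathcal E\le\sum a_B^2\le Cn\rho$. For $q\ge3$, (8) gives
$$\mathcal E\le C\mu^{q/2}\le C(\mu\lambda^{k-1})^{1/2}=Cn(v/m)^{1/2}.$$
For the last bound there are three cases. If $Q=\pi$, then $\mathcal V\le Cm\mu^q=Cn\mu^{q-1}$. If $Q\ne\pi$ and $k=2$, then $\mathcal V\le C\mu n\rho\le Cn\mu$. If $Q\ne\pi$ and $k\ge3$, then (8) gives $\mathcal V\le C\mu^q\le Cn\mu^{q-1}$.

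**Step 3: proof of (5).** Let $H$ be the sum of a kernel $g$ over all ordered $q$-tuples of distinct records. Let $g_Q$ be the conditional expectation of $g$ given the arguments in $Q$. Then $|EH|\le n^q|Eg|$ and
$$
\operatorname{Var}H\le C_q\sum_{Q\ne\emptyset}n^{2q-|Q|}E|g_Q|^2 . \tag{10}
$$
Indeed, two tuples that share the positions $Q$ and $Q'$ contribute a covariance of modulus at most $\|g_Q\|_2\|g_{Q'}\|_2$, and each pattern of overlap occurs at most $n^{2q-|Q|}$ times (Hoeffding, 1948).

Apply this to $g=\sum_{B\subset(0,t]}\bigotimes_{P\in\pi}\phi_{BP}$. The summands of $g_Q$ have disjoint supports, so the $Q$th term of (10) is at most $\mathcal V(\pi,Q)$. By (9), the partitions with $q\ge2$ contribute to $\hat F_S$ a term with second moment at most $C(\lambda^{k-2}/m+\bar\rho^2)$.

The partition with $q=1$ contributes $F^{\rm IPD}_S$, except for the patients in one interval of length at most $k^s/m$. Their proportion has second moment at most $C/m$. Since $v/m\le1/m$ and truncation cannot increase the error, (5) follows.

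**Step 4: proof of (6).** Patients in different blocks are distinct. Thus $n(n-1)\hat G$ is the real part of a bounded number of sums $H$, indexed by $\delta$ and two partitions $\pi,\pi'$, with kernels
$$\sum_{B\subset(0,\tau]}\sum_{B'>B}\ \bigotimes_{P\in\pi}\phi_{BP}\otimes\bigotimes_{P'\in\pi'}\phi'_{B'P'} .$$
When both partitions have one part, the contribution to $E\hat G$ is $G+O(1/m)$. This is because a pair is missed only if its times are within $k^s/m$ of each other, or one of them lies in a discarded end piece. For every other pair of partitions, $|EH|\le\mathcal E(\pi)\mathcal E(\pi')\le Cn^2\bar\rho$. This proves the bias bound.

Now consider the term of (10) indexed by $Q\subset\pi$ and $Q'\subset\pi'$. If both are nonempty, the summands indexed by $(B,B')$ have disjoint supports, and the term is at most $\mathcal V(\pi,Q)\mathcal V(\pi',Q')\le Cn^4v^2$. If $Q'$ is empty, sum over $B'$ first. The term is then at most $\mathcal V(\pi,Q)\mathcal E(\pi')^2\le Cn^4v$. The case of empty $Q$ is symmetric. Dividing by $n^2(n-1)^2$ proves the variance bound. $\square$

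*Proof of the upper bound in Theorem 2.* If $v>1$ or $\rho>1$, the bound holds by truncation. Otherwise combine (5) with $\operatorname{Var}F_S^{\rm IPD}\le1/n\le v$ and $\lambda^{k-2}/m\le v$. $\square$

*Proof of Theorem 3, part 1.* Here $k=p+1$ and $v_l=1/w_l\le1$. By (4), $\rho_l^2\le1/(Km_l)\le v_l/K$ and $v_l/m_l\le v_l/K$. Hence $\bar\rho_l\le2(Kw_l)^{-1/2}$.

Let $\bar U=\sum_lw_lU_l/W$ and $Z=\sup_{b\in\Theta}|\hat U(b)-\bar U(b)|$. The coefficients $\psi_{SS'}$ are bounded on $\Theta$. By (6), independence of the studies and the Cauchy–Schwarz inequality,
$$
EZ^2\le C\sum_l\frac{w_l}{W^2}+C\Big(\sum_l\frac{\sqrt{w_l}}{W\sqrt K}\Big)^2\le\frac CW .
$$
Lemma 1 holds for $\bar U$ by averaging. Therefore
$$c|\hat\beta-\beta|\le|\bar U(\hat\beta)|\le|\hat U(\hat\beta)|+Z\le|\hat U(\beta)|+Z\le2Z.\qquad\square$$

*Proof of Corollary 2.* Inequality (7) holds on every retained block, so (9) is unchanged. Removing at most $J$ blocks changes the leading mean in Step 4 by $O(J/m)$. Lemma 1 holds with the integral taken over segment $j$. The preceding proof now applies. $\square$

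### Appendix C. Lower bounds

The one-cell bound (11) below is, apart from the choice of divergence, a special case of Theorem 4 of Liu and Chen (2026). We include a short proof for one-way tables. The averaging of characters also appears in their Lemma 5.

**Lemma 3.** *Let $k\ge2$. Suppose that densities $f\ge c_0>0$ and $f^*$ have the same $(k-1)$-way margins, and that $\|f^*-f\|_\infty\le\varepsilon\le2^{-d-1}c_0$. Then the Kullback–Leibler divergence of the law of (1) under $f^*$ from its law under $f$ is at most $C\varepsilon^2n\lambda^{1-k}$, where $C$ depends only on $d$ and $c_0$.*

*Proof.* **One cell.** Let $\chi_A(x)=\prod_{r\in A}(-1)^{x_r}$. Consider $\nu\ge1$ independent rows in $\{0,1\}^d$, with probabilities
$$2^{-d}\Big(1+\sum_{|A|\ge k}g_A\chi_A\Big),\qquad \eta=\sum_A|g_A|\le\tfrac12 .$$
We show that the $\chi^2$ divergence of the law of the column sums, from its law for uniform rows, satisfies
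$$\chi^2\le C\eta^2\nu^{2-k}. \tag{11}$$

Expand the likelihood ratio of the whole array in characters. The terms involving exactly $q$ rows have total absolute coefficient $\binom\nu q\eta^q$. Each such character uses $j_r\le q$ entries of column $r$, with $\sum_rj_r\ge kq$.

Under the uniform law, conditioning on the column sums amounts to averaging over independent permutations of the columns. This turns the character into an average of $\prod_r\binom\nu{j_r}$ orthonormal characters. By log-concavity, $\binom\nu j\ge\binom\nu q^{j/q}$ for $j\le q$. The average therefore has $L^2$ norm at most $\binom\nu q^{-k/2}$, and
$$
\sqrt{\chi^2}\le\sum_{q=1}^\nu\eta^q\binom\nu q^{1-k/2}\le2\eta\nu^{1-k/2}+\eta^\nu\le C\eta\nu^{1-k/2}.
$$

**The study.** Let $\alpha=2^{d+1}c_0\le1$, and mark each patient independently with probability $\alpha$. Give unmarked patients the density proportional to $f-c_0$. For marked patients, let $(Y,\Delta)$ be uniform, and let $X$ have conditional probabilities $2^{-d}(1+g)$. Taking $g=0$ generates $f$, and taking $g=(f^*-f)/c_0$ generates $f^*$.

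Reveal the marks, all unmarked records, and the cell and status of each marked patient. These have the same law under both densities. Also reveal the column sums of $X$ among the marked patients of each cell and status. The counts (1) are a function of what is revealed.

Given the first set of quantities, the $2m$ groups are independent. In each, (11) applies to the cell average of $g$, with $\eta\le2^d\varepsilon/c_0$. The divergence is therefore at most
$$C\varepsilon^2m\,E[\nu^{2-k};\nu\ge1],\qquad\nu\sim{\rm Bin}(n,\alpha/(2m)).$$
If $\mu\le1$, the expectation is at most $E\nu\le\mu$. If $\mu>1$, it is at most $C\mu^{2-k}$, by the binomial inequality $E\{(\nu+1)\cdots(\nu+a)\}^{-1}\le(E\nu)^{-a}$ with $a=k-2$. Both cases give the result. $\square$

We next construct Cox models with equal margins. Define the *reference model* by
$$
\beta=\tfrac M2(1,\dots,1),\qquad f_1(t,x)=2^{-d-1}e^{-dM}e^{\beta^\top x},\qquad f_0(t,x)=2^{-d}-f_1(t,x).
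$$
It has $R(t,x)=2^{-d}(1-t)$ and $h(t)=e^{-dM}/\{2(1-t)\}$. By the choice of $\kappa$, it is $c_0$-interior for some $c_0>0$.

**Lemma 4.** *For even $d$, let $f$ be the reference model. For odd $d$, let $f$ be any $c_0$-interior density satisfying (b), with $\beta$ in the interior of $\Theta$ and no coordinate of $\beta$ zero. For $0<\varepsilon\le\varepsilon_0$, there is a density $f^*$ that satisfies (a)–(c) with coefficient $\beta^*=\beta+\varepsilon(1,\dots,1)$, has the same $p$-way margins as $f$, and obeys $\|f^*-f\|_\infty\le C\varepsilon$. Here $\varepsilon_0$ and $C$ may also depend on $\beta$ and $c_0$.*

*Proof.* We work with functions on $\{0,1\}^d$, with pointwise products and the Euclidean inner product. Put
$$u(x)=e^{\beta^\top x},\qquad u^*(x)=e^{\beta^{*\top}x},\qquad e_A(x)=\prod_{r\in A}e^{\beta^*_rx_r}.$$
For small $\varepsilon$, no $\beta_r^*$ is zero, so the $e_A$ form a basis.

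Let $\mathcal P$ be the span of the monomials of degree at most $p$. It is spanned by $\{e_A:|A|\le p\}$, and also by $\{1/e_A:|A|\le p\}$. Since $u^*/e_A=e_{[d]\setminus A}$,
$$
u^*\mathcal P=\operatorname{span}\{e_A:|A|\ge d-p\}. \tag{12}
$$

For odd $d$, let $\gamma=1$. For even $d$, let $\gamma=\langle u/u^*,e_A\rangle/\langle1,e_A\rangle$ with $|A|=p$. This does not depend on $A$, because the coordinates of $\beta$ are equal. In both cases $\gamma=1+O(\varepsilon)$. Define a linear map $\Lambda$ by
$$
\langle\Lambda y,e_A\rangle=\begin{cases}\langle y,e_A\rangle,&|A|\le p,\\ \gamma^{-1}\langle yu/u^*,e_A\rangle,&|A|>p.\end{cases}
$$
The basis is uniformly well conditioned for small $\varepsilon$, so $\|\Lambda-I\|\le C\varepsilon$.

For odd $d$, the second formula holds for all $|A|\ge d-p$. For even $d$, the same is true when $y$ is constant, by the choice of $\gamma$. In these cases, (12) gives
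$$
\Lambda y-y\perp\mathcal P,\qquad \gamma u^*\Lambda y-uy\perp\mathcal P . \tag{13}
$$

At each time $t$, define $f^*$ by
$$f_1^*=\gamma u^*\Lambda(f_1/u),\qquad f_0^*+f_1^*=\Lambda(f_0+f_1).$$
In the reference model, $f_1/u$ and $f_0+f_1$ are constant in $x$. Thus (13) applies for both parities, and $f^*$ has the same $p$-way margins as $f$. In particular it has mass one.

Integrating in time gives $R^*=\Lambda R$. For $t\le\tau$ we have $f_1/u=hR$, so $f_1^*=\gamma hu^*R^*$. This is (b), with coefficient $\beta^*$ and baseline hazard $\gamma h$.

Finally, $f^*-f$ is the image of $f$ under a time-independent linear map of norm $O(\varepsilon)$. Positivity, (a) and (c) therefore persist for small $\varepsilon$. $\square$

*Proof of Theorem 1.* If $q>d/2$, then $q\ge p+1$. The margins determine $U$, whose only zero in $\Theta$ is $\beta$ by Lemma 1. If $q\le d/2$, apply Lemma 4 to the reference model. $\square$

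We now use Le Cam's two-point bound. Two laws with Kullback–Leibler divergence at most $1/8$ have total variation distance at most $1/4$. If a parameter differs between them by $\varepsilon$, every estimator has mean squared error at least $3\varepsilon^2/32$ under one of them.

*Proof of Theorem 3, parts 2 and 3.* Start from the reference model in every study for part 2, and from the given densities for part 3. Apply Lemma 4 in each study with $\varepsilon=c_1\min(1,W^{-1/2})$. By Lemma 3 with $k=p+1$, the total divergence is at most $C\varepsilon^2W$. This is at most $1/8$ for small $c_1$. Every coordinate of $\beta$ has moved by $\varepsilon$, so the two-point bound applies. $\square$

*Proof of the lower bound in Theorem 2.* Compare the uniform density $2^{-d-1}$ with $2^{-d-1}+\varepsilon\chi_S(x)$. They have the same $(k-1)$-way margins, and their values of $F_S(t,\delta)$ differ by $2^{d-k}t\varepsilon$. Lemma 3 and the two-point bound give a risk of at least $c\min(1,v)$.

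This suffices if $k\ge3$, since (8) gives $\rho\le1/m\le v$ when $v\le1$. It also suffices if $\rho^2\le1/m$, or if $n$ is bounded. It remains to prove a bound $c\min(1,\rho^2)$ when $k=2$, $\rho^2>1/m$ and $n$ is large. In this case
$$\mu\ge m,\qquad\mu\ge\sqrt n,\qquad\rho\ge n^{-1/4}.$$
We may take $S=\{1,2\}$.

**Two priors.** Consider the four patterns $x=11,00,10,01$, with all other factors zero and status $\delta$. Let $\alpha=1/100$. Put $\varepsilon=c_2\min(1,\rho)$, with a small constant $c_2\le\alpha/16$, and $\sigma^2=\mu\varepsilon$. Let $\varphi$ be smooth, supported in $(0,1)$, with integral one. Under hypothesis $\iota\in\{0,1\}$, define on these patterns
$$
g(y,x)=\alpha+\iota\varepsilon\chi_S(x)+\mu^{-1}\sum_{j=1}^m\xi_{jx}\,\varphi(my-j+1),
$$
and put $g=0$ elsewhere.

The vectors $\xi_j\in\mathbb R^4$ are independent and centered Gaussian, with coordinate variances $\sigma^2$. Under $\iota=0$ their coordinates are independent. Under $\iota=1$ we take $\xi_{j,11}=\xi_{j,00}$ and $\xi_{j,10}=-\xi_{j,01}$, with the two pairs independent.

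Condition each $\xi_j$ on the event $\Omega=\{\max_x|\xi_{jx}|\le\alpha\mu/(4\|\varphi\|_\infty)\}$, whose complement has probability at most $8e^{-c\mu}$. Then $\alpha/2\le g\le3\alpha/2$ on the four patterns, and the mass $|g|$ of $g$ is at most $6\alpha$. Set
$$f=g+(1-|g|)\,2^{-d-1}.$$

We have $f\le1$ and
$$E\sum_x\|g^{(s)}(\cdot,x)\|_2^2\le Cm^{2s}\sigma^2/\mu^2=C\varepsilon/\rho\le Cc_2.$$
So (a) holds with prior probability at least $0.99$ if $c_2$ is small.

Moreover, $F_S(t,\delta)$ equals a constant, plus $\iota\varepsilon t$, plus a centered term of variance at most $Cm\sigma^2/n^2=C\varepsilon/n$. Since $n\varepsilon\ge c_2n^{3/4}$, this term is at most $\varepsilon t/4$ in absolute value with probability at least $0.99$ for large $n$.

**Poisson approximation.** Call the patients drawn from $g$ marked. The counts (1) arise from the marked counts by adding uniform patients until there are $n$ in all. This operation does not depend on $g$. Barbour and Hall (1984) showed that ${\rm Bin}(n,a)$ and ${\rm Poisson}(na)$ are within $a$ in total variation. At a cost of $6\alpha$ under each hypothesis, we may therefore take the marked counts in the cells and patterns to be independent Poisson variables, with means
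$$a_{jx}=\mu\alpha+\iota\sigma^2\chi_S(x)+\xi_{jx}.$$

**An exact identity.** Fix a cell and put $y_x=z_0z_1^{x_1}z_2^{x_2}-1$. Given $\xi_j$, the generating function of its published marked counts is $\exp(\sum_xa_{jx}y_x)$. Average it over the unconditioned Gaussian law. The ratio of the result for $\iota=1$ to that for $\iota=0$ is
$$
\exp\{\sigma^2(y_{11}+y_{00}-y_{10}-y_{01}+y_{11}y_{00}-y_{10}y_{01})\}=1,
$$
because $(1+y_{11})(1+y_{00})=(1+y_{10})(1+y_{01})$.

To account for the conditioning, regard $e^{-a}a^i/i!$, $i\ge0$, as a signed measure for every real $a$. Its variation norm is $e^{2a^-}$, where $a^-=\max(-a,0)$. By Hölder's inequality, the norm of the product of the four measures has second moment at most
$$\max_xEe^{16a_{jx}^-}\le1+e^{-15\mu\alpha+128\sigma^2}\le2 .$$
The two unconditioned averages are thus finite signed measures with the same generating function, and so are equal. By the Cauchy–Schwarz inequality, conditioning on $\Omega$ changes each by at most $Ce^{-c\mu}$.

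**Conclusion.** The two prior mixtures of the law of (1) are within $12\alpha+Cme^{-c\mu}\le0.13$ in total variation for large $n$. Given any estimator, choose the hypothesis whose center for $F_S(t,\delta)$ is nearer to it. This test errs with probability at least $0.43$ under one of the priors. Under that prior, with probability at least $0.41$, the density satisfies (a) and the estimation error is at least $\varepsilon t/4$. The minimax risk is therefore at least $c\varepsilon^2$. $\square$

### Appendix D. Proof of Theorem 4

Take $k=d$. The indicator of $X=x$ is a linear combination of the $X_S$. Hence the differences $\hat F_S(1,\delta)-\hat F_S(t,\delta)$ give an estimator $\hat R(t)$ of the vector $R(t,\cdot)$. Since $m\ge n$, (5) gives
$$E|\hat R(t)-R^{\rm IPD}(t)|^2\le C/m\quad\text{for all }t,$$
where $R^{\rm IPD}$ is the empirical version of $R$.

Let $\bar x(b,y)$ be the mean of $x$ under weights proportional to $e^{b^\top x}\max(y_x,\kappa/2)$. It is Lipschitz in $y$, uniformly over $b\in\Theta$. Put
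$$
V(b)=n^{-1}\sum_{i:\,\Delta_i=1,\ Y_i\le\tau}\{X_i-\bar x(b,R^{\rm IPD}(Y_i-))\}.
$$

Group the cells into bins of $\lceil m/n\rceil$ cells. Their lengths lie between $1/n$ and $2/n$. Define $\tilde V$ like $V$, but sum only over the events in bins contained in $(0,\tau]$, and replace $R^{\rm IPD}(Y_i-)$ by $\hat R$ at the right endpoint $t_a$ of the bin. The sums of the $X_i$ are published, so $\tilde V$ is a function of (1). Let $\tilde\beta$ minimize $|\tilde V|$ over $\Theta$.

Let $\nu_a$ be the number of patients in bin $a$, and $\nu_*$ the number in the uncovered end of $(0,\tau]$. All have bounded second moments, and there are at most $n$ bins. We have
$$
\sup_{b\in\Theta}|\tilde V(b)-V(b)|\le\frac Cn\sum_a\nu_a\Big\{|\hat R(t_a)-R^{\rm IPD}(t_a)|+\frac{\nu_a}n\Big\}+\frac{C\nu_*}n .
$$
By the Cauchy–Schwarz inequality, the right side has expectation at most $C(m^{-1/2}+n^{-1})$.

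With probability tending to one, $\min_xR^{\rm IPD}(\tau,x)\ge\kappa/2$, and the proportion of patients with an event by time $\tau$ is bounded below. On this event, $V$ is the normalized partial likelihood score. Its negative derivative is $n^{-1}$ times a sum of covariance matrices of $x$, under weights that are bounded below. Hence $-\nabla V\succeq cI$ on $\Theta$.

The estimator $\hat\beta_{\rm IPD}$ is consistent (Andersen and Gill, 1982), so with probability tending to one it is a zero of $V$ in $\Theta$. Then
$$
c|\tilde\beta-\hat\beta_{\rm IPD}|\le|V(\tilde\beta)|\le2\sup_{b\in\Theta}|\tilde V(b)-V(b)|=O_P(m^{-1/2}+n^{-1}).\qquad\square
$$

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

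Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* 34, 187–220.

Fu, C., Zhou, S., Huang, X., Short, N. J., Ravandi-Kashani, F. and Berry, D. A. (2022). Evidence synthesis with reconstructed survival data. arXiv:2201.00281.

Gill, R. and Schumacher, M. (1987). A simple test of the proportional hazards assumption. *Biometrika* 74, 289–300.

Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society* 78, 333–337.

Guyot, P., Ades, A. E., Ouwens, M. J. N. M. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan–Meier survival curves. *BMC Medical Research Methodology* 12, 9.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Lang, L., Zhao, Y., Gao, Q. and Xu, Y. (2025). RESOLVE-IPD: high-fidelity individual patient data reconstruction and uncertainty-aware subgroup meta-analysis. arXiv:2511.01785.

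Lehmer, D. H. (1947). The Tarry–Escott problem. *Scripta Mathematica* 13, 37–41.

Liu, W. and Chen, F. (2026). Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery. arXiv:2612.47709.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. *Review of Economics and Statistics* 79, 586–593.

Shang, L., Tsao, M. and Zhang, X. (2025). Estimating the joint distribution of two binary variables with marginal statistics. arXiv:2505.03995.

Tai, Y.-C., Wang, W. and Wells, M. T. (2026). Pseudo-IPD reconstruction from published Kaplan–Meier curves under unidentified within-interval censoring. arXiv:2611.34326.

Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. *Journal of the American Statistical Association* 91, 365–377.

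Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

Zhao, J. J., Syn, N. L. et al. (2022). KMSubtraction: reconstruction of unreported subgroup survival data utilizing published Kaplan–Meier survival curves. *BMC Medical Research Methodology* 22, 93.

Zhao, Z., Ren, Z., Zhai, G., Hu, F., Ma, W., Xie, E. and Shi, Q. (2025). SynthIPD: training-free synthetic individual patient data generation. arXiv:2509.16466.
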